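# Estimation of Eigenvalues and Eigenvectors of Covariance Matrices from Dependent Observations of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the estimation of an arbitrary eigenvalue of the covariance matrix of a stationary process, and of bilinear forms of its eigenprojection, when the dimension $M$ is comparable to the sample size $N$. Mestre obtained strongly consistent estimators for independent observations generated linearly from independent entries, assuming eighth moments and an eigenvalue splitting condition. We remove both kinds of independence. For weakly dependent processes satisfying fourth-moment conditions, we construct strongly consistent estimators with error of order $N^{-1/2}$ or smaller. They apply to interior eigenvalues of any multiplicity and require no knowledge of the distribution, the temporal dependence, or the position of the spectral gaps. The splitting condition is replaced by a model-free condition that reduces to Mestre's in his model. Its threshold constant cannot be improved.

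**Index Terms—** Eigenvalues, eigenvectors, G-estimation, stationary processes, U-statistics.

## I. INTRODUCTION

Subspace methods are often applied to records whose length is of the same order as their dimension. Random matrix theory corrects the resulting bias of the sample eigenvalues and eigenvectors, but the corrections depend on a model for the data. Temporal correlation or nonlinear dependence between coordinates can invalidate them.

Let $y(n)\in\mathbb C^M$, $n\in\mathbb Z$, be a strictly stationary zero-mean process with covariance matrix $R$. Denote the distinct eigenvalues of $R$ by $\gamma_1<\gamma_2<\cdots$, their multiplicities by $K_r$, and their eigenprojections by $P_r$. For a given index $m$, put $K^-=\sum_{r<m}K_r$ and $K^+=K^-+K_m$.

*Problem statement:* Given $y(1),\dots,y(N)$, the integers $K^\pm$, and deterministic vectors $s_1,s_2$ of norm at most one, estimate $\gamma_m$ and $\eta_m=s_1^HP_ms_2$.

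Let $\hat R=N^{-1}\sum_ny(n)y(n)^H$ have ordered eigenvalues $\hat\lambda_k$. Mestre [1, Theorem 3] introduced the estimator

$$\hat\gamma_m^{\rm Me}=\frac N{K_m}\sum_{k=K^-+1}^{K^+}(\hat\lambda_k-\hat\mu_k),\tag{1}$$

where the $\hat\mu_k$ are the ordered solutions of $N^{-1}\sum_k\hat\lambda_k/(\hat\lambda_k-\hat\mu)=1$, together with a companion estimator of $\eta_m$. He proved that both are strongly consistent as $M/N\to c$. His observations are independent copies of $R^{1/2}x$, where $x$ has i.i.d. entries with eighth moments. His splitting condition requires that the minimum of

$$\Psi(t)=\frac1N\sum_rK_r\frac{\gamma_r^2}{(\gamma_r-t)^2}$$

over each spectral gap adjacent to $\gamma_m$ stay uniformly below one.

Much of the related work keeps this linear model. It includes a central limit theorem for (1) [2], estimators of finitely many eigenvalues of large multiplicity that need no splitting [3], and inversion of the Marchenko–Pastur equation [4], recently with nearly optimal rates [5]. For independent observations, local laws now require only concentration of quadratic forms, possibly with cumulant conditions [6], [7]. Other structured models have their own theories: spikes in elliptical noise [8], spikes in spatially white and temporally correlated noise [9], and linear processes with simultaneously diagonalizable coefficients [10].

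Less is known without structure. General bias reduction gives the rate $N^{-1/2}$ when $M\le N^a$ with $a<1$ [11]. Kong and Valiant [12] estimate spectral moments without bias, but their guarantees for the spectrum concern its average error. We know of no published result that solves the problem above for general stationary processes with $M$ proportional to $N$.

We solve it under a splitting condition whose constant is sharp. The estimators are polynomials of logarithmic degree in the sample covariance matrices of separate parts of the record, with no part repeated within a product. Avoiding repetition is the idea behind [12] and behind self-avoiding walk estimators for spiked matrices [13]; a related splitting device appears in [14]. The main technical step is a variance bound with the exact exponential rate. It rests on the smallness of crossing terms, a principle familiar from free probability [15]. We then show how to locate spectral gaps, and count the eigenvalues below them exactly, without a limiting law for $\hat R$.

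Section II gives the assumptions and compares them with those of [1]. Section III states the results and defines the estimators. Section IV proves the main theorem, Section V treats Gaussian models and proves sharpness, and Section VI concludes. Technical proofs are in the appendices.

## II. PRELIMINARIES

The law of the process, as well as $M$, $m$, $s_1$ and $s_2$, may depend on $N$. Constants $C,\kappa,\delta$ do not, and statements are understood for large $N$. We write $y=y(0)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|A\|_4=\|A^HA\|_F^{1/2}$. A bar denotes entrywise conjugation.

Let $\beta(h)$ be the total variation distance between the joint law of $(y(n))_{n\le0}$ and $(y(n))_{n\ge h}$ and the product of their laws.

**(B1)** $M\le\kappa N$, $\;E|v^Hy|^4\le\kappa$ for all unit vectors $v$, and $E[\|y\|^4\,1\{\|y\|^2>N\log N\}]=o(N^2)$.

**(B2)** $\beta(\lceil\sqrt N\rceil)\le\kappa N^{-2}$. Moreover, there is a summable sequence $(r_h)_{h\ge0}$, independent of $N$, such that $|\operatorname{corr}(\varphi(y(0)),\psi(y(h)))|\le r_h$ for all square integrable scalar functions $\varphi,\psi$.

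The last part of (B1) holds whenever $\|y\|^4/N^2$ is uniformly integrable. Assumption (B2) holds for every process with a fixed finite range of dependence. It also holds for Gaussian autoregressions $y(n)=Ay(n-1)+e(n)$ with $\|A\|\le a<1$ and uniformly well-conditioned innovations, where one may take $r_h=Ca^h$ and $\beta(h)\le C\sqrt M a^h$. It is preserved when an arbitrary function is applied to each observation.

For a matrix $D\ge0$, define

$$\rho[D]=\big\|E[Z\otimes\bar Z]\big\|=\sup_{\|X\|_F\le1}\|E[ZXZ]\|_F,\qquad Z=D^{1/2}(\hat R-R)D^{1/2}.$$

For complex $\omega$ outside the spectrum of $R$, put $\rho(\omega)=\rho[\,|R-\omega I|^{-1}]$. Operators of this kind govern the stability of the matrix Dyson equation [16].

We have $\rho[tD]=t^2\rho[D]$. Also $\rho[D']\le\rho[D]$ when $0\le D'\le D$, because then $D'^{1/2}=VD^{1/2}$ for a contraction $V$. In particular,

$$\rho(\omega)\le\rho[I]/\operatorname{dist}(\omega,\operatorname{spec}R)^2.\tag{2}$$

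**(B3)** There are $\delta>0$ and bounded real sequences $a<\gamma_m<b$ such that $[a,b]$ contains no other eigenvalue, both endpoints are at distance at least $\delta$ from the spectrum, and $\max\{\rho(a),\rho(b)\}\le1-\delta$.

For a real trigonometric polynomial $f$, let $\mu_f$ be the mean of $f^2$ over a period.

**Proposition 1:** Assume (B1), and let $t\in\mathbb R$ stay at distance at least $\delta$ from the spectrum.

1) If the observations are independent and $\operatorname{Var}(y^HAy)\le o(N)\|A\|_F^2$ uniformly in $A$, then $\rho(t)=\Psi(t)+o(1)$.

2) If the process is circular Gaussian with spectral density matrix $fR+f_1uu^H$, where $f,f_1$ are fixed real trigonometric polynomials and $\|u\|=1$, then $\rho(t)=\mu_f\Psi(t)+o(1)$.

*Proof:* Put $D=|R-tI|^{-1}$, $z(n)=D^{1/2}y(n)$ and $\Sigma_h=E[z(h)z(0)^H]$, so that $\|\Sigma_0\|_F^2=N\Psi(t)$.

In case 1, $NE[ZXZ]=E[(z^HXz)zz^H]-\Sigma_0X\Sigma_0$. The second map has bounded norm. The first is positive semidefinite, with quadratic form $E|z^HXz|^2=|\operatorname{tr}\Sigma_0X|^2+o(N)\|X\|_F^2$.

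In case 2, Wick's formula gives $NE[ZXZ]=\sum_h(1-|h|/N)\Sigma_h\operatorname{tr}(\Sigma_h^HX)$. Boundedly many terms are nonzero. Up to $O(1)$ in Frobenius norm, $\Sigma_h$ equals $\Sigma_0$ times the $h$th Fourier coefficient of $f$. Parseval's identity finishes the proof. ∎

*Remark 1:* The hypotheses of [1, Theorem 3] imply (B1)–(B3), even with four moments in place of eight, provided that the gaps adjacent to $\gamma_m$ are bounded away from zero. In that model $\operatorname{Var}(y^HAy)\le C\|A\|_F^2$, and the tail expectation in (B1) is at most $4\operatorname{Var}\|y\|^2=O(N)$. Move a minimizer of $\Psi$ a small fraction $e$ of the way to the midpoint of its gap. This separates it from the spectrum and multiplies $\Psi$ by at most $(1-e)^{-2}$, so Proposition 1 gives (B3). On a side with no eigenvalues, use (2).

Some restriction on the gaps is necessary, although none is stated in [1]. Two large simple eigenvalues at distance $AN^{-1/2}$ satisfy the splitting condition if $A$ is large. For Gaussian data, exchanging their eigenvectors gives a bounded Kullback–Leibler divergence, so $\eta_m$ cannot be estimated consistently. We do not treat shrinking gaps.

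We will also need the following estimates. Let $\hat R_k$ be the sample covariance matrix of $k$ consecutive observations, $\Xi=\sqrt k(\hat R_k-R)$, and $S_k=E[\Xi\otimes\bar\Xi]$. Define $\tilde S_k$ in the same way for the truncated process

$$\tilde y(n)=y(n)\,1\{\|y(n)\|^2\le N\log N\},$$

with $E[\tilde y\tilde y^H]$ in place of $R$.

**Lemma 1:** Under (B1) and (B2), for all $k$ and all matrices $A_1,\dots,A_4$ of compatible sizes,

$$\big\|E[(A_1\Xi A_2)\otimes\overline{(A_3\Xi A_4)}]\big\|_F\le C\prod_{l=1}^4\|A_l\|_4.\tag{3}$$

In particular, there is a constant $C_1\ge1$ with $\|S_k\|_F\le C_1N$ and $\rho[I]\le C_1$. If $k=k(N)\to\infty$, then

$$\|S_k-S_N\|_F+\|\tilde S_k-S_N\|_F=o(N).\tag{4}$$

*Proof:* See Appendix I.

## III. MAIN RESULT

We first show that new estimators are needed under these assumptions.

**Proposition 2:** Let $f>0$ be a nonconstant trigonometric polynomial of mean one. Consider the circular Gaussian process with spectral density matrix $fR$, where $R=\operatorname{diag}(1,\dots,1,\gamma)$ and $M/N\to c>0$. For every sufficiently large fixed $\gamma$, (B1)–(B3) hold for the eigenvalue $\gamma$, but the estimator (1) is inconsistent.

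*Proof:* See Section V.

**Theorem 1:** Under (B1)–(B3), the estimators $\hat\gamma_m$ and $\hat\eta_m$ constructed below satisfy $\hat\gamma_m-\gamma_m\to0$ and $\hat\eta_m-\eta_m\to0$ almost surely. They use only the observations, $K^\pm$, $s_1$ and $s_2$. Moreover, there are $C,\alpha>0$ such that, for all $x\ge1$,

$$\mathbb P\big(|\hat\gamma_m-\gamma_m|>x\sigma_N\big)+\mathbb P\big(|\hat\eta_m-\eta_m|>xN^{-1/2}\big)\le C\big(x^{-2-2\alpha}+N^{-1-\alpha}\big),\tag{5}$$

where

$$\sigma_N^2=\frac1{NK_m}+\frac{\operatorname{Var}(y^HP_my)}{NK_m^2}\le\frac{1+\kappa}N.$$

*Proof:* See Section IV.

In the model of [1], and for Gaussian processes, $\sigma_N$ is of order $(NK_m)^{-1/2}$. Both rates are optimal already for independent Gaussian data with well-conditioned $R$. Indeed, multiplying $\gamma_m$ by $1+(NK_m)^{-1/2}$ gives a bounded Kullback–Leibler divergence, and so does rotating two eigenvectors through an angle $N^{-1/2}$.

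The threshold is also optimal, including the factor $\mu_f$ caused by temporal dependence.

**Theorem 2:** Let $f>0$ be a trigonometric polynomial of mean one, and let $M/N\to c$ with $0<c\le\mu_f/\max f^2$. Consider the circular Gaussian processes with spectral density matrix

$$fI+\vartheta f^2uu^H,\qquad\vartheta>0,\quad\|u\|=1.$$

They satisfy (B1) and (B2). The simple eigenvalue $\gamma_2=1+\vartheta\mu_f$ satisfies (B3) if $\vartheta>\vartheta_*:=\sqrt{c/\mu_f}$. If $\vartheta$ ranges over any nonempty open subinterval of $(0,\vartheta_*)$, no estimator of $\gamma_2$ is consistent along all sequences $(\vartheta,u)$. Consequently, $1-\delta$ in (B3) cannot be replaced by any constant larger than one.

*Proof:* See Section V.

We now construct the estimators. Cut the record into *blocks* of $\ell=\lfloor N^{2/3}\rfloor$ consecutive observations, discarding $\lceil\sqrt N\rceil$ observations between successive blocks. All splits below are deterministic, and blocks left over from an equal split are dropped.

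Steps 1–3 depend on a *level* $L\in\{1000,1002,\dots\}$, which Step 4 selects from the data. Put $\varepsilon=1/L$ and $k=\lceil\log N\rceil$.

*Step 1: Polynomial statistics.* Let $J$ be a set of blocks and $p(\omega)=\sum_{j=0}^dc_j\omega^j$ a real polynomial of degree $d$. Split $J$ into $n=8L(d+1)$ equal groups, with sample covariance matrices $Y_1,\dots,Y_n$. Define the Hermitian matrix

$$U_J[p]=c_0I+\sum_{j=1}^d\frac{c_j}{(n)_j}\sum_{i_1,\dots,i_j\text{ distinct}}Y_{i_1}\cdots Y_{i_j},\tag{6}$$

where $(n)_j=n(n-1)\cdots(n-j+1)$. Also split the set of all blocks into $Q=8L$ equal parts. For $u\ne v$, let $J_{uv}$ be the union of all parts except the $u$th and the $v$th.

*Step 2: Estimation of $\rho$.* Let $q$ be a real polynomial. Split the blocks into 27 equal batches, and each batch into $3L$ equal sets. In a given batch, use $2L$ of the sets to form matrices $A_1,B_1,\dots,A_L,B_L$, each equal to $U_J[q]$ for its own set $J$.

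In each remaining set, pair the blocks. For each pair form

$$Z=(2k)^{-1/2}\Big(\sum\tilde y\tilde y^H-\sum\tilde y'\tilde y'^H\Big),$$

where the sums run over the first $k$ observations of the two blocks. This gives collections $\mathcal Z_1,\dots,\mathcal Z_L$. Let $\hat\tau$ be the average of

$$N^{-L}\operatorname{tr}(Z_1A_1\cdots Z_LA_L)\,\overline{\operatorname{tr}(Z_1B_1\cdots Z_LB_L)}$$

over all choices $Z_i\in\mathcal Z_i$. Let $\hat\rho[q]$ be the median of the 27 values of $|\hat\tau|^{1/L}$.

*Step 3: Tests for a gap.* For each grid point $t\in\varepsilon\mathbb Z\cap[-L,L]$, put $\chi_t(\omega)=1\{\operatorname{Re}\omega<t\}$ and

$$\Omega_t(w)=\{\omega:|\operatorname{Re}\omega|\le2L,\ |\operatorname{Im}\omega|\le L,\ |\operatorname{Re}\omega-t|\ge w\}.$$

Mergelyan's theorem [17, Theorem 20.5] states that, on a compact set with connected complement, every continuous function holomorphic in the interior is a uniform limit of polynomials. We can therefore fix polynomials $e_t,g_t,q_t$, independent of $N$ and real by symmetrization, as follows.

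- On $\Omega_t(\varepsilon)$, require $|e_t-\chi_t|\le10^{-3}$. Then $p_t=\sum_{i=k+1}^{2k+1}\binom{2k+1}ie_t^i(1-e_t)^{2k+1-i}$ satisfies
$$|p_t-\chi_t|\le(0.004004)^k\le N^{-5}\quad\text{on }\Omega_t(\varepsilon).\tag{7}$$
- Require $|g_t|\le0.01\varepsilon$ on $\Omega_t(3\varepsilon)$, $\;g_t\ge1$ on $[t-2\varepsilon,t+2\varepsilon]$, and $|g_t|\le1+0.02\varepsilon$ on $[t-3\varepsilon,t+3\varepsilon]$. Choose $\zeta_t\in(0,\varepsilon]$ so that $|g_t|\le1+0.03\varepsilon$ on the rectangle $\Pi_t=\{|\operatorname{Re}\omega-t|\le3\varepsilon,\ |\operatorname{Im}\omega|\le\zeta_t\}$.
- With $\phi_t(x)=1/\max\{|x-t|-3\varepsilon,\zeta_t\}$, require $\phi_t\le q_t\le(1+\varepsilon)\phi_t$ on $[0,L]$.

The point $t$ is *accepted* if it passes three tests.

**(T1)** $\hat\rho[1]\le L$, and $\|U_J[\omega^k]\|_F\le(L/2)^k$ for both halves $J$ of the set of blocks.

**(T2)** $\hat\rho[q_t]\le1-\varepsilon$.

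**(T3)** $\|U_{J_{uv}}[g_t^k]\|_F\le1/2$ for all $u\ne v$.

The *label* of $t$ is the integer nearest to $\operatorname{tr}U_{J_{12}}[p_t]$.

*Step 4: The estimates.* Take the first level with accepted points $t^-<t^+$ labeled $K^-$ and $K^+$, breaking ties by a fixed rule. If the blocks become too few before this happens, output zero. Otherwise put $p=p_{t^+}-p_{t^-}$ and form the symmetric arrays

$$\hat\gamma_{uv}=\frac1{K_m}\operatorname{tr}U_{J_{uv}}[\omega p],\qquad\hat\eta_{uv}=s_1^HU_{J_{uv}}[p]s_2,\qquad u\ne v.\tag{8}$$

In each array, select a row whose set of entries has the smallest diameter, and output its first entry. These outputs are $\hat\gamma_m$ and $\hat\eta_m$.

*Remark 2:* The sum $F_I$ of the products of $(Y_i)_{i\in I}$ in all orders obeys the subset recursion $F_I=\sum_{i\in I}F_{I\setminus\{i\}}Y_i$, familiar from color coding (see [13]). Thus (6) costs at most $n2^n$ matrix products, and $n=O(\log N)$ at a fixed level. The proof shows that the selected level is almost surely bounded, so the number of arithmetic operations is polynomial in $N$. The exponent is very large, and the construction has not been tuned for practical use.

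## IV. PROOF OF THEOREM 1

There are $(1+o(1))N^{1/3}$ blocks. By induction from the definition of $\beta$, their joint law is within $O(N^{-5/3})$ in total variation of the product of their laws. This is the usual blocking argument [18]. The estimators depend only on the blocks, so it suffices to prove (5) for independent blocks. We assume independence in this section and in Appendices II and IV. Constants may depend on the fixed level, except for $C_1$.

We use the Loomis–Whitney inequality for product measures [19]. If $X_1,\dots,X_Q$ are independent and each event $E_u$ is determined by $(X_v)_{v\ne u}$, then

$$\mathbb P\Big(\bigcap_uE_u\Big)\le\prod_u\mathbb P(E_u)^{1/(Q-1)}.\tag{9}$$

Let $J$ contain a fraction $\theta+o(1)$ of the blocks, with $\theta>0$. Let $\Gamma$ be the positively oriented boundary of a disc or a finite union of polygons whose interior contains the spectrum. We call $\Gamma$ *admissible* for $J$ if, uniformly in $N$, it is bounded, has bounded length, stays away from the spectrum, and satisfies

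$$\sup_\Gamma\rho\le\rho_0<\theta(1-\varepsilon/8)$$

for a constant $\rho_0$. The value $\rho_0=1-\varepsilon/2$ is allowed for $J_{uv}$, and $\rho_0=1/4$ is allowed for a half. Write $|f|_\Gamma=\max_\Gamma|f|$.

**Proposition 3:** Let $\Gamma$ be admissible for $J$, and let $\deg p=O(\log N)$.

1) For unit vectors $v,w$,
$$\|v^H(U_J[p]-p(R))w\|_{L^2}\le CN^{-1/2}|p|_\Gamma.$$
In particular, $E\|U_J[p]\|_F^2\le CN|p|_\Gamma^2$.

2) If $\chi$ is constant on each component of the enclosed set, then
$$\|\operatorname{tr}U_J[p]-\operatorname{tr}\chi(R)\|_{L^2}\le CN|p-\chi|_\Gamma.$$

3) If $\chi$ is the indicator of a component containing $\gamma_m$ and no other eigenvalue, then
$$\|\operatorname{tr}U_J[p]-K_m\gamma_m\|_{L^2}\le CK_m\sigma_N+CN|p-\omega\chi|_\Gamma.$$

*Proof:* See Appendix II.

**Proposition 4:** Fix $L$ and $q$. Whenever $D=q(R)\ge0$, with probability $1-O(N^{-2})$,

$$\rho[D]-o(1)\le\hat\rho[q]\le\rho[D]^{1-2/L}\big(C_1\|D\|^2\big)^{2/L}+o(1),$$

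where the $o(1)$ terms are deterministic.

*Proof:* See Appendix IV.

For given $N$ and $L$, call a grid point $t$ *valid* if the following deterministic conditions hold:

$$\rho[I]\le2L,\quad\|R\|\le L,\quad\rho[\phi_t(R)]\le1-\varepsilon/2,\quad\operatorname{dist}(t,\operatorname{spec}R)>2\varepsilon.\tag{10}$$

The first three imply $\rho(\omega)\le1-\varepsilon/2$ at two kinds of points. On the boundary of the box $\{|\operatorname{Re}\omega|\le2L,\ |\operatorname{Im}\omega|\le L\}$, this follows from (2). At points with $|\operatorname{Re}\omega-t|\le3\varepsilon$ and distance at least $\zeta_t$ from the spectrum, it follows from $|R-\omega I|^{-1}\le\phi_t(R)$. Every polygonal contour below consists of such points and is therefore admissible for each $J_{uv}$.

**Proposition 5:** At a fixed level $L$:

1) A point that is not valid is accepted with probability $O(N^{-1-1/(16L)})$.

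2) With probability $1-O(N^{-2})$, the label of a valid point is the number of eigenvalues below it, counted with multiplicity.

3) If $L$ is a sufficiently large constant, the grid points nearest to $a$ and $b$ are valid and are accepted with probability $1-O(N^{-2})$.

*Proof:* 1) Consider the first condition in (10) that fails. If it is the first or the third, Proposition 4 shows that (T1) or (T2), respectively, fails with probability $1-O(N^{-2})$.

Suppose it is the second. By (2), the circle $|\omega|=\|R\|+3\sqrt L$ is admissible for each half $J$. Since $\|R\|>L\ge1000$, on this circle

$$|\omega|^{2k}\le\|R\|^{2k}e^{6k/\sqrt L}\le C\|R\|^{2k}N^{0.2}.$$

Let $v$ be a unit leading eigenvector. Passing (T1) requires $|v^HU_J[\omega^k]v|\le\|R\|^k/2$. By Proposition 3 and Chebyshev's inequality, this has probability $O(N^{-0.8})$. The halves are independent, so (T1) holds with probability $O(N^{-1.6})$.

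Suppose it is the fourth. Take a unit eigenvector $v$ with eigenvalue in $[t-2\varepsilon,t+2\varepsilon]$, so that $v^Hg_t(R)^kv\ge1$. On the admissible contour $\partial(\Omega_t(3\varepsilon)\cup\Pi_t)$ we have $|g_t|^{2k}\le CN^{0.06\varepsilon}$. Each inequality in (T3) therefore holds with probability $O(N^{-1+0.06\varepsilon})$. For each $u$, choose one such inequality that omits part $u$. By (9), all of them hold with probability

$$O\big(N^{-(8L-0.48)/(8L-1)}\big)=O\big(N^{-1-1/(16L)}\big).$$

2) Apply part 2 of Proposition 3 on $\partial\Omega_t(\varepsilon)$, and use (7).

3) Let $t$ be nearest to $a$; the argument for $b$ is the same. Take $L\ge\max\{\sqrt\kappa,\,2C_1,\,5/\delta,\,\sup_N|a|\}$, so that $\|R\|\le L$. Every eigenvalue $x$ satisfies $|x-t|-3\varepsilon\ge(1-4\varepsilon/\delta)|x-a|$. Hence

$$\phi_t(R)\le q_t(R)\le\frac{1+\varepsilon}{1-4\varepsilon/\delta}\,|R-aI|^{-1}.$$

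For large $L$, it follows that $\rho[q_t(R)]\le1-\delta/2$, that $\|q_t(R)\|\le2/\delta$, and that $t$ is valid. The quantity $(1-\delta/2)^{1-2/L}(4C_1/\delta^2)^{2/L}$ tends to $1-\delta/2$ as $L\to\infty$. Thus, for large $L$, Proposition 4 gives (T2) and the first part of (T1) with probability $1-O(N^{-2})$.

The circle of radius $C_2=\sqrt\kappa+2\sqrt{C_1}$ is admissible for each half. The rest of (T1) therefore fails with probability at most $CN(2C_2/L)^{2k}$, which is $O(N^{-2})$ once $L\ge2e^2C_2$. Finally, $|g_t^k|\le N^{-11}$ on the admissible contour $\partial\Omega_t(3\varepsilon)$. Proposition 3 and Markov's inequality give (T3). ∎

We can now finish the proof. Fix a level $L_0$ to which part 3 applies, and let $\alpha=1/(16L_0)$. There are finitely many grid points at levels up to $L_0$. By Proposition 5, outside an event of probability $O(N^{-1-\alpha})$, Step 4 selects a triple $(L,t^-,t^+)$ such that $L\le L_0$, both points are valid, and $\gamma_m$ is the only eigenvalue between them.

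Fix any deterministic triple with these properties. The boundary of $\Omega_{t^-}(\varepsilon)\cap\Omega_{t^+}(\varepsilon)$ is admissible. By (7), $p$ is within $2N^{-5}$ of the indicator of its middle component. Proposition 3 gives, for the arrays (8),

$$E|\hat\gamma_{uv}-\gamma_m|^2\le C\sigma_N^2,\qquad E|\hat\eta_{uv}-\eta_m|^2\le C/N.$$

Let $E_u$ be the event that row $u$ of the first array has an entry farther than $x\sigma_N/3$ from $\gamma_m$. It has probability at most $Cx^{-2}$ and does not involve part $u$. By (9), all the $E_u$ occur together with probability at most $Cx^{-2Q/(Q-1)}\le Cx^{-2-2\alpha}$.

If some $E_u$ does not occur, the selected row has diameter at most $2x\sigma_N/3$. By symmetry of the array, it shares an entry with row $u$. The output is then within $x\sigma_N$ of $\gamma_m$. The same argument applies to the second array.

A union bound over the finitely many triples proves (5). Taking $x$ to be an arbitrarily small multiple of $\sqrt N$ makes the bound summable. The Borel–Cantelli lemma gives strong consistency. ∎

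## V. EVALUATION IN GAUSSIAN MODELS

Our evaluation is analytical. The processes in Proposition 2 and Theorem 2 are Gaussian with bounded covariance and finite range of dependence, so they satisfy (B1) and (B2). Let $T_1$ and $T_2$ be the $N\times N$ Toeplitz matrices with symbols $f$ and $f^2$. Note that $N^{-1}\operatorname{tr}T_1^2\to\mu_f$.

*Proof of Proposition 2:* By Proposition 1, (B3) holds for large $\gamma$ with $a=\gamma/2$ and $b=2\gamma$. The nonzero eigenvalues of $\hat R$ are those of $W+\gamma ww^H$, where

$$W=\frac1N\sum_{i<M}x_ix_i^H,\qquad w=\frac{x_M}{\sqrt N},$$

and the $x_i$ are independent circular Gaussian vectors with covariance $T_1$. With probability tending to one, $\|W\|\le C$, where $C$ does not depend on $\gamma$. In probability, $\|w\|^2\to1$, $N^{-1}\operatorname{tr}W\to c$ and $w^HWw\to c\mu_f$.

First-order perturbation of $\gamma ww^H$ gives $\hat\lambda_M=\gamma+c\mu_f+O(1/\gamma)+o_P(1)$. The other eigenvalues are at most $C$, by interlacing, and their sum is $N(c+o_P(1))$. The equation for $\hat\mu_M\in(\hat\lambda_{M-1},\hat\lambda_M)$ reads

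$$\frac{\hat\lambda_M}{\hat\gamma^{\rm Me}}=1+\frac1N\sum_{i<M}\frac{\hat\lambda_i}{\hat\mu_M-\hat\lambda_i}.$$

It implies $\hat\gamma^{\rm Me}\le\hat\lambda_M$, and hence $\hat\mu_M\ge(1-1/N)\hat\lambda_M$. Its right side is therefore $1+c/\gamma+O(\gamma^{-2})+o_P(1)$. Thus

$$\hat\gamma^{\rm Me}-\gamma=c(\mu_f-1)+O(1/\gamma)+o_P(1).$$

Since $f$ is nonconstant, $\mu_f>1$. ∎

*Proof of Theorem 2:* For fixed $t\notin\{1,\gamma_2\}$, Proposition 1 gives $\rho(t)\to c\mu_f/(t-1)^2$. This expression approaches $\vartheta_*^2/\vartheta^2$ as $t\to\gamma_2$. Thus (B3) holds for $\vartheta>\vartheta_*$. Its version with any constant larger than one holds on an interval just below $\vartheta_*$.

To prove impossibility, we adapt the second-moment method used for independent spiked observations [20], [21]. Put $H=T_1^{-1/2}T_2T_1^{-1/2}$. After whitening by $T_1$, the sample has covariance $I+\vartheta H\otimes uu^H$.

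We have $0\le H\le(\max f)I$, so $\|\vartheta H\|<1$ for $\vartheta<\vartheta_*$. Since $T_2-T_1^2$ has bounded rank, so does $H-T_1$. Hence $N^{-1}\operatorname{tr}H^2\to\mu_f$.

Let $\mathcal L_\vartheta$ be the likelihood ratio relative to $\vartheta=0$, averaged over uniform $u$. For independent uniform $u,u'$, the variable $|u^Hu'|^2$ has density $(M-1)(1-x)^{M-2}$. Gaussian integration gives, for $\vartheta,\vartheta'<\vartheta_*$,

$$E_0[\mathcal L_\vartheta\mathcal L_{\vartheta'}]=\int_0^1\frac{(M-1)(1-x)^{M-2}}{\det(I-\vartheta\vartheta'xH^2)}\,dx.$$

The inequality $1-xw\ge(1-x)^w$, valid for $w\in[0,1]$, bounds the determinant below by $(1-x)^{\vartheta\vartheta'\operatorname{tr}H^2}$. Substituting $x=s/M$ and using dominated convergence, we obtain

$$E_0[\mathcal L_\vartheta\mathcal L_{\vartheta'}]\longrightarrow\int_0^\infty e^{-s(1-\vartheta\vartheta'/\vartheta_*^2)}\,ds=\frac1{1-\vartheta\vartheta'/\vartheta_*^2}.$$

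Choose distinct $\vartheta,\vartheta'$ in the given interval, close enough that $E_0(\mathcal L_\vartheta-\mathcal L_{\vartheta'})^2\le1$ for large $N$. The two mixtures then have total variation distance at most $1/2$. For every estimator and every large $N$, some member of one mixture therefore produces an error of at least $\mu_f|\vartheta-\vartheta'|/2$ with probability at least $1/4$. ∎

## VI. CONCLUSION

Strongly consistent estimation of a separated eigenvalue and its eigenprojection requires neither independent observations nor a linear model with independent entries. Fourth-moment conditions, weak dependence and (B3) suffice, and they give the parametric rate. When the gaps do not shrink, the splitting threshold in Mestre's model is unchanged.

The threshold is sharp for the class considered here, although it can be bypassed in narrower models such as that of [3]. It remains open whether an estimator as simple as (1) can achieve the same guarantees.

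## APPENDIX I
## PROOF OF LEMMA 1

Let $y'$ be an independent copy of $y$. Conditioning on $y'$, and then applying Minkowski's inequality over the rows of $X$, gives

$$E|y^HXy'|^4\le\kappa E\|Xy'\|^4\le\kappa^2\|X\|_F^4.\tag{11}$$

For a vector-valued function $\varphi$, put $\Phi_\varphi=E[\varphi(y)\varphi(y)^H]$ and $[\varphi]=\|\Phi_\varphi\|_F^{1/2}$. Then $[\varphi]^4=E|\varphi(y')^H\varphi(y)|^2$.

Applying (B2) to linear functionals of $\varphi$ and $\psi$ shows that their cross-covariance at lag $h$ equals $\Phi_\varphi^{1/2}V\Phi_\psi^{1/2}$ for some $V$ with $\|V\|\le r_{|h|}$. Hölder's inequality for Schatten norms yields

$$\|\operatorname{Cov}(\varphi(y(0)),\psi(y(h)))\|_F\le r_{|h|}[\varphi][\psi].\tag{12}$$

For $\varphi(y)=\operatorname{vec}(A_1yy^HA_2)$, we have

$$\varphi(y')^H\varphi(y)=(y'^HA_1^HA_1y)(y^HA_2A_2^Hy').$$

By (11) and the Cauchy–Schwarz inequality, $[\varphi]\le\sqrt\kappa\|A_1\|_4\|A_2\|_4$. Up to a rearrangement of entries, the expectation in (3) is the sum of the corresponding cross-covariances with weights $(1-|h|/k)_+$. Summing (12) proves (3).

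With all $A_l=I$, the term at lag $h$ has norm at most $\kappa Mr_{|h|}$. Dominated convergence gives $\|S_k-S_N\|_F=o(N)$.

Finally, for $\varphi(y)=\operatorname{vec}(yy^H-\tilde y\tilde y^H)$, (B1) gives

$$[\varphi]^4\le\kappa E[\|y\|^41\{\|y\|^2>N\log N\}]=o(N^2).$$

By (12) and bilinearity, truncation changes the term at lag $h$ by at most $r_{|h|}\,o(N)$, uniformly in $h$. This proves (4). ∎

## APPENDIX II
## PROOF OF PROPOSITION 3

The proof rests on the following estimate.

**Lemma 2:** Let $\Xi_1,\Xi_2,\dots$ be independent copies of a centered Hermitian $M\times M$ random matrix $\Xi$ satisfying (3), with $M\le\kappa N$. Suppose that $\|E[\Xi\otimes\bar\Xi]\|\le\lambda N$ for a fixed $\lambda>0$. For a deterministic matrix $B$ and deterministic contractions $V_i$, put

$$\Lambda(i_1,\dots,i_j)=\operatorname{tr}(B\,\Xi_{i_1}V_1\Xi_{i_2}\cdots V_{j-1}\Xi_{i_j}).$$

Then, for $2\le j\le\log^2N$,

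$$\sum_\pi\Big|E\big[\Lambda(1,\dots,j)\overline{\Lambda(\pi(1),\dots,\pi(j))}\big]\Big|\le Cj^8\lambda^jN^{j-1}\|B\|_F^2,$$

where $\pi$ ranges over all permutations of $\{1,\dots,j\}$.

*Proof:* See Appendix III.

Use the groups in (6), and let $N'$ be the number of observations per group, so that $nN'=(\theta+o(1))N$. Put $\Delta_i=Y_i-R$, $G=(\omega I-R)^{-1}$, $G'=G(I-P_m)$, and

$$W_j(G_1,\dots,G_{j-1})=\frac1{(n)_j}\sum_{i_1,\dots,i_j\text{ distinct}}\Delta_{i_1}G_1\Delta_{i_2}\cdots G_{j-1}\Delta_{i_j}.$$

We claim that there is a constant $\lambda_1<1$ such that, for $\omega\in\Gamma$, $2\le j\le d$ and $G_i\in\{G,G'\}$,

$$E|\operatorname{tr}(BW_j(G_1,\dots,G_{j-1}))|^2\le Cj^8\lambda_1^j\|B\|_F^2/N.\tag{13}$$

Let $D=|G|$ and $\Xi_i=\sqrt{N'}D^{1/2}\Delta_iD^{1/2}$. Both $D$ and $D^{-1}$ are bounded on $\Gamma$, and $G_i=D^{1/2}V_iD^{1/2}$ with $\|V_i\|\le1$.

The blocks are independent, so $\sqrt{N'}\Delta_i$ has the same second moments as $\sqrt\ell(\hat R_\ell-R)$. By Lemma 1, $\Xi_i$ satisfies (3) and $\|E[\Xi_i\otimes\bar\Xi_i]\|\le(\rho_0+o(1))N$. Fix $\lambda$ strictly between $\rho_0$ and $\theta(1-\varepsilon/8)$.

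In the square on the left of (13), two index tuples contribute zero unless one is a permutation of the other. Lemma 2, applied to $D^{-1/2}BD^{-1/2}$, therefore gives the bound

$$\frac{Cj^8\lambda^jN^{j-1}\|B\|_F^2}{(n)_j\,(N')^j}.$$

Since $(n)_j\ge((1-\varepsilon/8)n)^j$, this proves (13). For $j=1$, (3) and (B2) give

$$E|v^HW_1w|^2\le\frac{C\|v\|^2\|w\|^2}N,\qquad E|\operatorname{tr}P_mW_1|^2\le\frac{C\operatorname{Var}(y^HP_my)}N.\tag{14}$$

Write $W_j$ for $W_j(G,\dots,G)$. For $f$ holomorphic near the enclosed set, define

$$H_j(f)=\frac1{2\pi\mathrm i}\oint_\Gamma f(\omega)\,GW_jG\,d\omega.$$

Substituting $Y_i=R+\Delta_i$ in (6) gives

$$U_J[p]=p(R)+\sum_{j=1}^dH_j(p).\tag{15}$$

Indeed, for the monomial $\omega^e$, the terms with $j$ factors $\Delta$ average $R^{e_0}\Delta_{i_1}R^{e_1}\cdots\Delta_{i_j}R^{e_j}$ over distinct indices and sum over $e_0+\dots+e_j=e-j$. Expanding $G$ at infinity gives the same expression for $H_j(\omega^e)$.

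Apply (13) with $B=Gwv^HG$, use (14), and integrate over $\Gamma$. The resulting series in $j$ converges, so for unit vectors $v,w$,

$$\sum_{j=1}^d\|v^HH_j(f)w\|_{L^2}\le CN^{-1/2}|f|_\Gamma.\tag{16}$$

Together with (15) and the maximum principle, this proves part 1. Summing over an orthonormal basis also gives

$$\Big\|\operatorname{tr}U_J[p]-\operatorname{tr}f(R)-\sum_j\operatorname{tr}H_j(f)\Big\|_{L^2}\le CN|p-f|_\Gamma.\tag{17}$$

By cyclic symmetry of the indices, $\frac d{d\omega}\operatorname{tr}(GW_j)=-j\operatorname{tr}(GW_jG)$. Integration by parts yields

$$\operatorname{tr}H_j(f)=\frac1{2\pi\mathrm i\,j}\oint_\Gamma f'(\omega)\operatorname{tr}(GW_j)\,d\omega.\tag{18}$$

This vanishes for locally constant $f$, so (17) proves part 2.

For part 3, take $f=\omega\chi$. The integral (18) then runs only around the component containing $\gamma_m$. For $j=1$ it equals $\operatorname{tr}P_mW_1$.

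For $j\ge2$, subtract $\operatorname{tr}(G'W_j(G',\dots,G'))$ from the integrand. This function extends holomorphically to the component, so the integral is unchanged. Telescoping and cyclic relabeling express the difference as a sum of $j$ terms of the form

$$\operatorname{tr}\big(GP_mW_j(G_1,\dots,G_{j-1})\big),\qquad G_i\in\{G,G'\}.$$

Since $\|GP_m\|_F^2\le CK_m$, (13) gives $\sum_{j\ge2}\|\operatorname{tr}H_j(f)\|_{L^2}\le C\sqrt{K_m/N}$. Part 3 follows from (14) and (17). ∎

## APPENDIX III
## PROOF OF LEMMA 2

We first prove a case of Haagerup's Cauchy–Schwarz inequality [22, Chapter 7]:

$$\|E[\Xi\otimes\Xi]\|\le\|E[\Xi\otimes\bar\Xi]\|.\tag{19}$$

The left side is the supremum of $|E\operatorname{tr}(\Xi X\bar\Xi X')|$ over $\|X\|_F=\|X'\|_F=1$. Use singular value decompositions to write $X=X_1X_2$ and $X'=X_3X_4$, with all $\|X_l\|_4=1$. The expectation is at most

$$\big(E\|X_4\Xi X_1\|_F^2\big)^{1/2}\big(E\|X_2\bar\Xi X_3\|_F^2\big)^{1/2}.$$

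Here $E\|X_4\Xi X_1\|_F^2=E\operatorname{tr}(\Xi X_1X_1^H\Xi X_4^HX_4)\le\|E[\Xi\otimes\bar\Xi]\|$. The other factor obeys the same bound, which proves (19).

Normalize $\|B\|_F=1$, and factor $B=B_2B_1$ with $\|B_1\|_4=\|B_2\|_4=1$. Then $\Lambda(1,\dots,j)=\operatorname{tr}(F_1\cdots F_j)$, where

$$F_1=B_1\Xi_1V_1,\qquad F_v=\Xi_vV_v\quad(1<v<j),\qquad F_j=\Xi_jB_2.$$

Likewise, the permuted expression is $\operatorname{tr}(F'_{\pi(1)}\cdots F'_{\pi(j)})$, where $F'_v$ involves only $\Xi_v$.

By independence, the expectation associated with $\pi$ is a contraction of the four-index tensors $T_v=E[F_v\otimes\bar F'_v]$. Indices are paired along the edges of the multigraph formed by the cycles $(1,\dots,j)$ and $(\pi(1),\dots,\pi(j))$. This graph has degree four and no loops. Call $1,j,\pi(1),\pi(j)$ its *terminal* vertices.

Choose any ordering of the vertices. Regard $T_v$ as a linear map from the indices on edges to earlier vertices to the indices on edges to later vertices. Let $t_v$ be its operator norm. The contraction is a composition of these maps, tensored with identities, so its modulus is at most $\prod_vt_v$. We use three bounds.

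(a) Always $t_v\le\|T_v\|_F\le CN^{1-e_v/4}$, where $e_v$ counts the occurrences of $B_1,B_2$ in $F_v$ and $F'_v$. This follows from (3), because contractions have $\|\cdot\|_4\le M^{1/4}$. Note that $\sum_ve_v=4$, and that $e_v=0$ unless $v$ is terminal.

(b) If $v$ is not terminal and has an odd number of edges to earlier vertices, then $t_v\le CN^{3/4}$. One side of the map has a single index. Contracting it with a unit vector replaces one matrix in (3) by a vector of norm at most one.

(c) If $v$ is not terminal and each cycle gives it one earlier and one later neighbor, then $t_v\le\lambda N$. Up to contractions and transposition, the map is $E[\Xi\otimes\bar\Xi]$ or $E[\Xi\otimes\Xi]$, so (19) applies.

It remains to choose a good ordering. Cut the sequence $\pi(1),\dots,\pi(j)$ wherever successive entries do not differ by one. This produces $s\ge1$ runs, each a monotone string of consecutive integers. The ordered list of their first and last entries determines $\pi$. Hence at most $j^{2s}$ permutations have $s$ runs.

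Let $\mathcal E$ be the set of ends of runs. It contains the terminal vertices, and $s\le|\mathcal E|\le2s$. A vertex $v\notin\mathcal E$ has neighbors $v-1$ and $v+1$ in both cycles. A nonterminal $v\in\mathcal E$ has a neighbor $w(v)\ne v\pm1$ in the second cycle, and exactly one edge joins $v$ to $w(v)$.

Since the degree is four, greedy selection gives a set $\mathcal I$ of pairwise nonadjacent, nonterminal vertices of $\mathcal E$ with $|\mathcal I|\ge(s-4)_+/5$. Start from the natural ordering, and move each $v\in\mathcal I$ to position $w(v)-\frac12$ or $w(v)+\frac12$. No neighbor of $v$ moves, so the two choices give numbers of earlier edges that differ by one. Choose the odd one, and break ties among moved vertices arbitrarily.

Apply (b) on $\mathcal I$. Apply (a) to the other vertices of $\mathcal E$ and to the neighbors of $\mathcal I$. Together these are at most $10s$ vertices, and (c) applies to all the rest. Therefore

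$$\prod_vt_v\le(\lambda N)^jN^{-1}\,C^sN^{-(s-4)_+/20}.$$

For $j\le\log^2N$ and large $N$, we have $\sum_{s\ge1}(Cj^2)^sN^{-(s-4)_+/20}\le C'j^8$. Summing over permutations proves the lemma. ∎

## APPENDIX IV
## PROOF OF PROPOSITION 4

Each matrix $Z$ in Step 2 satisfies $E[Z\otimes\bar Z]=\tilde S_k$. Define the Hermitian matrix

$$\mathcal S=N^{-1}(D\otimes\bar D)^{1/2}\,\tilde S_k\,(D\otimes\bar D)^{1/2}.$$

For independent copies $Z_i$, put

$$\tau=\operatorname{tr}\mathcal S^L=N^{-L}E|\operatorname{tr}(Z_1D\cdots Z_LD)|^2.$$

Since $L$ is even, $\|\mathcal S\|^L\le\tau\le\|\mathcal S\|^{L-2}\|\mathcal S\|_F^2$. By Lemma 1, $\|\mathcal S\|=\rho[D]+o(1)$ and $\|\mathcal S\|_F\le C_1\|D\|^2+o(1)$. It is therefore enough to prove

$$E|\hat\tau-\tau|\le(\log N)^CN^{-1/6}.\tag{20}$$

Indeed, each batch then misses $\tau$ by more than $N^{-1/50}$ with probability $O(N^{-1/7})$. The median can fail only if 14 of the 27 independent batches do, which has probability $O(N^{-2})$.

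Expand every $Z_i$, in both traces defining $\hat\tau$, into its $2k$ rank-one terms. This writes $\hat\tau$ as a linear combination, with coefficients of modulus at most one, of $(2k)^{2L}$ integrals

$$\int\prod_{i=1}^Lw_i(\xi_i,\xi_{i+1})\prod_{i=1}^Ld\hat\nu_i(\xi_i),\qquad w_i=\frac1N(x_i^HA_ix_{i+1})\overline{(x_i'^HB_ix'_{i+1})}.$$

Here $\xi_i=(x_i,x_i')$ and $\xi_{L+1}=\xi_1$. Each $\hat\nu_i$ is the empirical measure of $n_1\asymp N^{1/3}$ independent draws from a law $\nu_i$ whose two marginals are the law of $\tilde y$. All the $\hat\nu_i$, $A_i$ and $B_i$ are independent. Replacing every $\hat\nu_i$ by $\nu_i$, and every $A_i$ and $B_i$ by $D$, turns $\hat\tau$ into $\tau$. We make these replacements one at a time.

By (2), a sufficiently large fixed circle is admissible for the sets used in Step 2. Part 1 of Proposition 3 gives, for deterministic $x$ and $V$,

$$E\|A_ix\|^2\le C\|x\|^2,\qquad E|\operatorname{tr}((A_i-D)V)|^2\le C\|V\|_F^2,\tag{21}$$

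and the same bounds hold for $B_i$. The first follows by summing over coordinates. The second follows from the singular value decomposition, since the singular values of $V$ sum to at most $\sqrt M\|V\|_F$.

Fix $\xi_i$ in the support of $\nu_i$, and average over $\xi_{i+1}\sim\nu_{i+1}$, $A_i$ and $B_i$. By (B1), (21) and truncation,

$$E|w_i|^2\le\kappa N^{-2}E\|A_ix_i\|^2\,E\|B_ix_i'\|^2\le C\log^2N.$$

Now take independent $\xi_i\sim\nu_i$ and integrate successively from one end. Every product of at most $L-1$ cyclically consecutive kernels then has second moment at most $(\log N)^C$. We call this the *path bound*. It remains true when some of the matrices are replaced by $D$.

First replace the measures. By cyclic symmetry, it suffices to consider $\hat\nu_1$. The change in the integral is

$$\int w_2\cdots w_{L-1}\Big[\int w_Lw_1\,d(\hat\nu_1-\nu_1)\Big]\,d\nu',$$

where $\nu'$ is the product of the other measures, whether empirical or already replaced. The measure $\nu'$ is independent of the integrand and has mean $\nu_2\otimes\cdots\otimes\nu_L$. The Cauchy–Schwarz inequality, the variance formula for an empirical mean, and the path bound show that the expected modulus of the change is at most $n_1^{-1/2}(\log N)^C$.

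Once all measures are replaced, consider replacing $A_1$; the other matrices are treated in the same way. The change is $\operatorname{tr}((A_1-D)V)$, where $V$ is independent of $A_1$ and is defined by

$$\operatorname{tr}(XV)=\frac1N\int(x_1^HXx_2)\overline{(x_1'^HB_1x_2')}\,w_2\cdots w_L\prod_id\nu_i.$$

Hölder's inequality with exponents $4,4,2$, together with (11), gives

$$\|V\|_F\le\frac\kappa N\|B_1\|_F\,\|w_2\cdots w_L\|_{L^2(\nu_1\otimes\cdots\otimes\nu_L)}.$$

The last two factors are independent, and $E\|B_1\|_F^2\le CN$. The path bound gives $E\|V\|_F^2\le(\log N)^C/N$. By (21), the expected modulus of this change is at most $(\log N)^CN^{-1/2}$.

Summing over the $3L$ replacements and the $(2k)^{2L}$ integrals proves (20). ∎

## REFERENCES

[1] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Trans. Inf. Theory*, vol. 54, no. 11, 2008.

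[2] J. Yao, R. Couillet, J. Najim, and M. Debbah, "Fluctuations of an improved population eigenvalue estimator in sample covariance matrix models," arXiv:1108.5266.

[3] J. Yao, A. Kammoun, and J. Najim, "Estimation of the covariance matrix of large dimensional data," arXiv:1201.4672.

[4] N. El Karoui, "Spectrum estimation for large dimensional covariance matrices using random matrix theory," *Ann. Statist.*, vol. 36, 2008.

[5] B. Deitmar, "Estimation of population linear spectral statistics by Marchenko–Pastur inversion," arXiv:2504.03390.

[6] Z. Fan, R. Ma, E. Paquette, and Z. Wang, "Anisotropic local law for non-separable sample covariance matrices," arXiv:2602.17960.

[7] R. Ma and T. Misiakiewicz, "The anisotropic local law for sample covariance matrices under quadratic-form concentration," arXiv:2609.09440.

[8] R. Couillet, "Robust spiked random matrices and a robust G-MUSIC estimator," *J. Multivariate Anal.*, vol. 140, 2015.

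[9] J. Vinogradova, R. Couillet, and W. Hachem, "Statistical inference in large antenna arrays under unknown noise pattern," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[10] H. Liu, A. Aue, and D. Paul, "On the Marčenko–Pastur law for linear time series," *Ann. Statist.*, vol. 43, 2015.

[11] V. Koltchinskii and M. Li, "Functional estimation in high-dimensional and infinite-dimensional models," arXiv:2310.16129.

[12] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, 2017.

[13] J. Ding, S. B. Hopkins, and D. Steurer, "Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks," arXiv:2008.13735.

[14] Z. Bao, K. M. Cheong, Y. Li, and J. Qiu, "Spike estimation from heteroscedastic noise via random splitting," arXiv:2609.11169.

[15] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

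[16] O. Ajanki, L. Erdős, and T. Krüger, "Stability of the matrix Dyson equation and random matrices with correlations," *Probab. Theory Related Fields*, vol. 173, 2019.

[17] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[18] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, 1994.

[19] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[20] A. Onatski, M. J. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, vol. 41, 2013.

[21] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.

[22] G. Pisier, *Introduction to Operator Space Theory*. Cambridge Univ. Press, 2003.
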